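# Asymptotically Optimal Decentralized Signal Recovery With Multistage Tests and Dependent Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signal recovery is studied for $m$ data streams, each following one of two known densities. The data are iid over time, but simultaneous observations may be dependent, with a joint law in an arbitrary given class. One sequential test is applied separately to every stream, and both familywise error probabilities are controlled. The smallest expected sample size of such a procedure is determined to first order as the two error levels vanish at arbitrary rates, while $m$ and the class of laws may vary. It is the time at which a variational quantity, the familywise information, reaches the absolute logarithm of the error level. A single multistage test, with an iterated-logarithmic number of stages, attains it for every number of signals. The assumptions are finite Kullback–Leibler divergences and a Lindeberg-type tail condition. The latter is automatic when the log-likelihood ratio is bounded, and cannot be omitted otherwise. Under stated growth conditions, explicit formulas follow for finite latent-factor models and for Gaussian streams with any correlation matrix. In an example with binary streams, every valid Sequential Probability Ratio Test needs order $\log m$ observations, whereas the expected sample size of the multistage test stays bounded.

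## I. Introduction

A multistage test examines its data only a few times. For two simple hypotheses, this restriction costs nothing to first order. Lorden [1] showed that three stages match the expected sample size of the Sequential Probability Ratio Test (SPRT) when the two error levels vanish at comparable logarithmic rates. By adding stages, Xing and Fellouris weakened [2] and then removed [3] the restriction on the rates.

The main application in [3] extends the signal recovery problem of Malloy and Nowak [4]. Each of $m$ streams is a *noise*, with density $f_0$, or a *signal*, with density $f_1$. A common test is run on each stream separately, and the probabilities of at least one error of each type must not exceed $\alpha$ and $\beta$. Let $u$ be the largest possible number of signals and $I_0$ the Kullback–Leibler divergence of $f_0$ from $f_1$. It is shown in [3] that, at fixed levels and with growing numbers of possible signals and noises, a noise optimally requires about $(\log u)/I_0$ observations, and that a multistage test achieves this.

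That theory needs independent streams, because independence turns a familywise constraint into an equivalent constraint on one stream. Genes, pixels and frequency bands, however, are typically dependent. Two tests with equal error probabilities in one stream can then have very different familywise error probabilities. The union bound still yields valid procedures [5], [6], but the lower bound is lost, and with it the justification for using likelihood ratios. The sequential optimality results for dependent streams in [7], [8] concern centralized procedures and a fixed number of streams. The high-dimensional results in [9], [10] concern fixed sample sizes and restricted forms of dependence.

Our first goal is to find the optimal expected sample size in the formulation of [3] with no structural assumption on the dependence between streams. We define the *familywise information* $\mathcal D_0(n)$, which equals $nI_0$ for a single stream. As $\alpha,\beta\to0$, the optimal expected sample size of a noise is asymptotic to
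$$\min\{n:\mathcal D_0(n)\ge|\log\beta|\},$$
and a symmetric formula holds for a signal. We assume finite divergences and a tail condition. If the log-likelihood ratio is bounded, the condition is automatic and the approximation is uniform in $m$ and in the dependence. Unlike [3], we let the levels vanish, although in the bounded case they may do so arbitrarily slowly.

Our second goal is to show that, under the same assumptions, one multistage test attains both optima. This is not a matter of imitating the SPRT. Under dependence, every valid SPRT can be worse than the multistage test by an unbounded factor.

Both results follow from a Stein lemma, with strong converse, for a stream that is selected after all the data have been seen. It resembles the generalized Stein lemma [11]–[13], which treats a fixed family of alternatives on a finite-dimensional space, with exponents linear in the sample size. Here the family varies, the sample space is general, and the exponent can be arbitrarily small relative to the sample size. Our main tool is a clipping operation that regularizes any statistic without increasing the expectation of its maximum over the streams, whatever their joint law. We combine it with the inequalities of Efron and Stein [15] and Finner [16]. The idea of proving a strong converse by smoothing an indicator inside a variational formula is taken from [14]. Tower-like stage sizes appear in [18].

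Section II formulates the problem and establishes the Stein lemma. Section III presents the multistage test and the main theorem. Section IV treats special cases, and Section V lists open problems. Proofs are given in Appendices A–C.

We write $[m]=\{1,\dots,m\}$. The relations $x\sim y$, $x\lesssim y$ and $x\ll y$ mean $x/y\to1$, $\limsup x/y\le1$ and $x/y\to0$. The vector $x_{-t}$ is $x$ with coordinate $t$ deleted. A function has *differences at most $L$* if changing one coordinate changes its value by at most $L$. All sets and functions are measurable.

## II. Signal recovery with dependent streams

### A. Problem formulation

Let $f_0,f_1$ be densities on a space $\mathcal X$, and set $\ell=\log(f_0/f_1)$. We write $\mathsf P_i,\mathsf E_i$ for a single iid stream with density $f_i$. Throughout, we assume
$$I_0\equiv\mathsf E_0[\ell]\in(0,\infty),\qquad I_1\equiv\mathsf E_1[-\ell]\in(0,\infty).\tag{1}$$

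A *model* is a pair $(\mathcal A,P)$. Here $\mathcal A\subseteq[m]$ is the set of signals, and $P$ is a law on $\mathcal X^m$ whose $j$th marginal has density $f_1$ if $j\in\mathcal A$ and $f_0$ otherwise. The vectors $(X_t^1,\dots,X_t^m)$, $t\ge1$, are iid with law $P$.

We are given an arbitrary class $\mathcal P$ of models, in which some model has a signal and some model has a noise. It expresses whatever is known about the signals and the dependence. Let $u$ be the largest number of signals in $\mathcal P$.

A *test* $(T,D)$ consists of a stopping time for one stream and a decision $D\in\{0,1\}$ based on the data up to that time. Its application to stream $j$ is denoted by $(T^j,D^j)$. A test is *valid* if, for every $(\mathcal A,P)\in\mathcal P$,
$$P(\exists j\notin\mathcal A:D^j=1)\le\alpha,\qquad P(\exists j\in\mathcal A:D^j=0)\le\beta.$$

Whatever the dependence, the expected sample size averaged over the streams is
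$$\mathsf E_\pi[T]\equiv(1-\pi)\mathsf E_0[T]+\pi\mathsf E_1[T],\qquad \pi=|\mathcal A|/m.$$
For $\pi\in[0,1]$, let $\mathcal L_\pi$ be the infimum of $\mathsf E_\pi[T]$ over all valid tests. Limits are taken along arbitrary sequences of problems $(\alpha,\beta,m,\mathcal P)$, with $f_0,f_1$ fixed.

### B. The familywise information

For bounded $V:\mathcal X^n\to[0,\infty)$, set
$$\Phi_0(V)=\sup_{(\mathcal A,P)\in\mathcal P}E_P\Big[\max_{j\in\mathcal A}V(X^j_{1:n})\Big],\qquad
\Phi_1(V)=\sup_{(\mathcal A,P)\in\mathcal P}E_P\Big[\max_{j\notin\mathcal A}V(X^j_{1:n})\Big],$$
where an empty maximum is zero. For a set $A$, we write $\Phi_i(A)=\Phi_i(1_A)$. Thus $\Phi_0(A)$ is the worst-case probability that some signal falls in $A$.

**Definition II.1.** For $i\in\{0,1\}$, the *familywise information* in $n$ observations is
$$\mathcal D_i(n)=\sup_F\Psi_i(F),\qquad \Psi_i(F)\equiv\mathsf E_i[F]-\log\Phi_i(e^F),$$
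where $F$ ranges over the bounded functions on $\mathcal X^n$. With $b_0=|\log\beta|$ and $b_1=|\log\alpha|$, we set
$$\tau_i=\min\{n:\mathcal D_i(n)\ge b_i\}.$$

**Proposition II.1.** For every $n$ and $i$,
$$nI_i-\log m\le\mathcal D_i(n)\le nI_i,\qquad \frac{n+1}{n}\,\mathcal D_i(n)\le\mathcal D_i(n+1)\le\mathcal D_i(n)+I_i.\tag{2}$$
Consequently,
$$b_i/I_i\le\tau_i\le(b_i+\log m)/I_i+1.\tag{3}$$
When $i=0$, $m$ can be replaced by $u$.

*Proof:* See Appendix A.

**Remark:** Suppose that $\mathcal X$ is finite and $\mathcal P=\{(\mathcal A,P)\}$. By the Gibbs variational formula and the minimax theorem, $\mathcal D_0(n)$ is the least divergence $D(R\|P^n)$ over laws $R$ under which a suitably, possibly randomly, selected signal has exactly the law $f_0^n$. It is the cost of disguising one signal as a noise. This interpretation is not used in the proofs.

### C. Screening with a fixed sample size

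For $B>0$, define
$$\varrho(B)=\mathsf E_0[\ell;\ell>B]+\mathsf E_1[-\ell;\ell<-B].$$
Our tail condition is
$$\tau_i\,\varrho(\epsilon b_i)\ll b_i\quad\text{for every }\epsilon>0.\tag{4}$$
It says that exceptionally informative single observations supply a negligible part of the required evidence. By (3), it holds for every $\mathcal P$, as $b_i\to\infty$, in each of the following cases:

- $\ell$ is essentially bounded, with no restriction on $m$;
- $\mathsf E_0|\ell|^p+\mathsf E_1|\ell|^p<\infty$ and $\log m=O(b_i^p)$ for some $p\ge1$ (for $p=1$, the moment condition is just (1));
- $f_0,f_1$ are Gaussian with equal variances and $\log\log(3m)\ll b_i^2$.

The next theorem shows that $\tau_i$ is a sharp threshold.

**Theorem II.1.** Fix $i\in\{0,1\}$ and $\delta\in(0,1)$. Suppose that $b_i\to\infty$ and (4) holds.

(i) For $n=\lfloor(1+3\delta)\tau_i\rfloor$, there are sets $A\subseteq\mathcal X^n$ such that $\mathsf P_i(A)\to1$ and, eventually, $\Phi_i(A)\le e^{-(1+\delta/2)b_i}$.

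(ii) If $k\le(1-\delta)\tau_i$ and $A\subseteq\mathcal X^k$ satisfies $\Phi_i(A)\le e^{-b_i}$, then $\mathsf P_i(A)\to0$.

*Proof:* See Appendix A.

## III. The multistage test

### A. Description

The test is specified by two *screening sets*, $A_0\subseteq\mathcal X^{n_0}$ and $A_1\subseteq\mathcal X^{n_1}$. Let $\mathcal C>0$ be the Chernoff information between $f_0$ and $f_1$, and set
$$L_1=1,\qquad L_{s+1}=2^{L_s},\qquad N=\Big\lceil\frac1{\mathcal C}\log\frac{2m}{\alpha\wedge\beta}\Big\rceil.$$
The test stops the first time one of the following rules applies.

- At a time $L_sn_i<N$, split the observations into $L_s$ consecutive blocks of length $n_i$. Decide $D=i$ if more than half of the blocks lie in $A_i$.
- At time $N$, decide $D=0$ if $\sum_{t\le N}\ell(X_t)\ge0$, and $D=1$ otherwise.

Ties between the two decisions are resolved in favor of $D=0$.

With $\log^*N\equiv\#\{s:L_s<N\}$, there are at most $2\log^*N+1$ stages, all at deterministic times. For example, there are at most nine when $N\le65536$.

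### B. Error control

**Proposition III.1.** If $\Phi_0(A_0)\le\beta/16$ and $\Phi_1(A_1)\le\alpha/16$, the test is valid. If $\epsilon_i\equiv1-\mathsf P_i(A_i)<1/16$, then
$$\mathsf E_i[T]\le\frac{n_i}{1-4\sqrt{\epsilon_i}}.$$

*Proof:* See Appendix B.

### C. Asymptotic optimality

We can now state the main result.

**Theorem III.1.** Let $\alpha,\beta\to0$ at arbitrary rates, and let $m$ and $\mathcal P$ vary in any way such that (4) holds for $i=0,1$. Then the screening sets can be chosen so that the multistage test $(\widehat T,\widehat D)$ is valid and
$$\mathsf E_\pi[\widehat T]\sim\mathcal L_\pi\sim(1-\pi)\tau_0+\pi\tau_1\qquad\text{uniformly in }\pi\in[0,1].$$

*Proof:* See Appendix B.

**Corollary III.1.1.** Suppose that $\ell$ is essentially bounded. For every $\delta>0$ there is $\beta_*>0$, depending only on $\delta,f_0,f_1$, with the following property. For all $\alpha,\beta\le\beta_*$, all $m$ and all $\mathcal P$, some valid multistage test of the above form satisfies
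$$(1-\delta)\tau_i\le\mathcal L_i\le\mathsf E_i[\widehat T]\le(1+\delta)\tau_i,\qquad i=0,1.$$

*Proof:* A sequence of counterexamples with $\alpha,\beta\to0$ would contradict Theorem III.1, since (4) holds automatically. ∎

Boundedness is also necessary for this uniformity.

**Theorem III.2.** If $\ell$ is not essentially bounded, then for some $i$ there is a sequence of problems with $\alpha=\beta\to0$ along which $\mathcal L_i/\tau_i\to\infty$.

*Proof:* See Appendix B.

## IV. Special cases

In Subsections A–D we let $\beta\to0$ and state results for $\tau_0$. Those for $\tau_1$ follow by exchanging signals and noises. All five propositions of this section are proved in Appendix C.

### A. Independent streams

**Proposition IV.1.** If (4) holds and $\mathcal P$ contains a model with $u$ independent signals, then $\tau_0\sim(b_0+\log u)/I_0$.

When $b_0\ll\log u$, this is the benchmark of [3]. By (3), independence is least favorable to first order.

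### B. Finite alphabets

On a finite alphabet, the shape of the screening sets need not depend on $\mathcal P$. Let $\mathsf N(x)$ be the vector of symbol counts of $x$, and set
$$G_n(r)=\{x\in\mathcal X^n:\|\mathsf N(x)-nf_0\|_2\le r\sqrt n\}.$$
Chebyshev's inequality gives $\mathsf P_0(G_n(r))\ge1-r^{-2}$.

**Proposition IV.2.** If $\mathcal X$ is finite, then for every fixed $r\ge2$,
$$\min\{n:\Phi_0(G_n(r))\le\beta/16\}\sim\tau_0.$$

For $r>4$, these sets and their analogues around $f_1$ therefore give a test that is asymptotically within a factor $r/(r-4)$ of optimal. The dependence enters its design only through the two block lengths.

### C. A common latent factor

Let $\mathcal X$ be finite. Suppose that, in every model, the signals at time $t$ are conditionally iid with law $K(\cdot\mid U_t)$, given a latent variable $U_t$. Here $U_t$ has a fixed law $\rho$ on a finite set, and $K$ is a fixed, strictly positive kernel. Define the entropic transport cost
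$$J_0=\min\{D(Q\,\|\,\rho\otimes K):Q\text{ has marginals }\rho\text{ and }f_0\}.$$

**Proposition IV.3.** If $b_0\ll\log u$, then $\tau_0\sim(\log u)/J_0$.

Thus $J_0$ takes the place of $I_0$. By data processing, $J_0\ge I_0$.

### D. Correlated Gaussian streams

Let $f_0=N(-\eta,1)$ and $f_1=N(\eta,1)$ with $\eta>0$, so that $I_0=I_1=I\equiv2\eta^2$. Suppose that every model is jointly Gaussian with correlation matrix $\Sigma$, which may be singular and have entries of either sign. Let $Z\sim N(0,\Sigma)$. Let $q$ be the largest, over the nonempty signal sets $\mathcal A$ in $\mathcal P$, of the upper $\beta$-quantiles of $\max_{j\in\mathcal A}Z_j$.

**Proposition IV.4.** If $\log\log(3m)\ll b_0^2$, then $\tau_0\sim q^2/(2I)$.

**Remark:** Let $w=\max_{\mathcal A}E\max_{j\in\mathcal A}Z_j$. Gaussian concentration gives $|q-w|\le\sqrt{2b_0}$ for $\beta\le1/2$. Hence, if also $b_0\ll w^2$, the term $\log u$ in [3] is replaced by $w^2/2$. For a fixed common correlation $\gamma\in[0,1)$, this gives $\tau_0\sim(1-\gamma)(\log u)/I$.

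### E. The Sequential Probability Ratio Test

Let $f_0$ and $f_1$ be Bernoulli with parameters $1/4$ and $3/4$. Take independent variables $U_t\sim\mathrm{Ber}(2/5)$ and $Y_t^j\sim\mathrm{Ber}(7/12)$. Set $X_t^j=U_t\vee Y_t^j$ for a signal and $X_t^j=1-(U_t\vee Y_t^j)$ for a noise. Let $\mathcal P$ allow all signal sets.

**Proposition IV.5.** Fix sufficiently small $\alpha,\beta$. For every $m$, there is a valid multistage test with $\mathsf E_i[\widehat T]\le22b_i$ for $i=0,1$. For all large $m$, every valid SPRT, whatever its two thresholds, always takes at least $(\log m)/20-1$ observations.

## V. Conclusions and open problems

Under (1) and (4), the familywise information determines the first-order optimal sample size of decentralized signal recovery for any dependence between streams. Multistage tests remain asymptotically optimal, even when no SPRT is.

Our optimality statements refer to procedures that use one common test, as in [3], [4], and the design uses the class $\mathcal P$. We have not treated stream-specific or centralized procedures, or procedures that learn the dependence from the data. Exact constants at fixed error levels also remain open. So does generalized familywise error control, for which the analogue of $\Phi_i$ is not subadditive.

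## Appendix

By symmetry, we argue for $i=0$ and drop the subscript from $\Phi,\Psi,\mathcal D,\tau,b$.

### A. Proofs for the familywise information

The functional $\Phi$ is monotone, positively homogeneous and subadditive. It is unchanged by permuting coordinates or appending unused coordinates. Moreover,
$$\Phi(1)=1,\qquad \mathsf E_1[V]\le\Phi(V)\le u\,\mathsf E_1[V].\tag{5}$$

We use three standard results.

- *Donsker–Varadhan* [19]: $D(Q\|P)=\sup_F\{E_QF-\log E_Pe^F\}$, the supremum being over bounded $F$.
- *Finner* [16]: for iid $\omega_1,\dots,\omega_{n+1}$ and $h\ge0$,
$$E\prod_{t=1}^{n+1}h(\omega_{-t})^{1/n}\le(Eh)^{(n+1)/n}.$$
- *Efron–Stein* [15]: if $F$ is a bounded symmetric function of $n$ iid variables, $F_t=F(\omega_{-t})$, and $\bar F$ is the average of the $F_t$, then
$$\operatorname{Var}F\le E\sum_{t=1}^{n+1}(F_t-\bar F)^2.$$

*Proof of Proposition II.1:* The first pair of inequalities in (2) follows from (5) and the Donsker–Varadhan formula. It implies (3).

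Given $F$ on $\mathcal X^n$, let $F'(x)=n^{-1}\sum_{t=1}^{n+1}F(x_{-t})$. Fix a model, let $\omega_t$ be the vector of all observations at time $t$, and put $h=\max_{j\in\mathcal A}e^{F(X^j_{1:n})}$. Then
$$\max_{j\in\mathcal A}e^{F'(X^j_{1:n+1})}\le\prod_{t=1}^{n+1}h(\omega_{-t})^{1/n}.$$
Finner's inequality gives $\Psi(F')\ge\frac{n+1}n\Psi(F)$.

Conversely, given $F$ on $\mathcal X^{n+1}$, let $\widetilde F(x)=\mathsf E_0[F(x,Y)]$, where $Y$ is one observation. The Donsker–Varadhan formula gives $\mathsf E_1[e^{F(x,Y)}]\ge e^{\widetilde F(x)-I_0}$. Condition on $\omega_1,\dots,\omega_n$, and bound the expected maximum from below by the maximum of the expectations. This yields $\Phi(e^F)\ge e^{-I_0}\Phi(e^{\widetilde F})$, so $\Psi(F)\le\Psi(\widetilde F)+I_0$. ∎

**Lemma A.1 (clipping).** Let $B\ge1$, $a>0$ and $V:\mathcal X^n\to[a,1]$. There is a symmetric $W:\mathcal X^n\to[a,1]$ such that $\log W$ has differences at most $4B$, $\Phi(W)\le\Phi(V)$, and
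$$\mathsf E_0\log W\ge\mathsf E_0\log V-n\varrho(B),\qquad \mathsf E_0\sqrt W\ge\mathsf E_0\sqrt V-n\varrho(B)/B.$$

*Proof:* Set $M=e^{4B}$ and $\langle y\rangle_c=(y\vee c)\wedge Mc$. For a positive random variable $\xi$ that is bounded away from $0$ and $\infty$, the function
$$c\mapsto E(\xi-Mc)_+-E(c-\xi)_+$$
is continuous and nonincreasing, positive near zero, and eventually negative. Let $c(\xi)$ be its smallest zero. Then
$$E\langle\xi\rangle_{c(\xi)}=E\xi.$$
The number $c(\xi)$ depends only on the law of $\xi$, and it is monotone and positively homogeneous in $\xi$. If $\xi\in[a,1]$, then $c(\xi)\in[a/M,1/M]$, so $\langle\cdot\rangle_{c(\xi)}$ maps $[a,1]$ into itself.

We *clip coordinate $t$* by replacing $V$ with
$$V'(x)=\langle V(x)\rangle_{c(V(x_{-t},Y))},$$
where $Y\sim f_1$ occupies position $t$. We examine three effects of this operation.

*Differences.* Changing coordinate $t$ changes $V'$ by a factor of at most $M$. If $V$ had this property in another coordinate, then so does $V'$, by monotonicity and homogeneity.

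*The functional $\Phi$.* Fix a model with $\mathcal A\ne\emptyset$, and condition on all observations at times other than $t$. For $j\in\mathcal A$, put $\xi_j=V(X^j_{1:n})$, and let $\xi=\max_j\xi_j$. The conditional law of $X_t^j$ is $f_1$. Hence, computing $c$ from the conditional laws,
$$V'(X^j_{1:n})=\langle\xi_j\rangle_{c(\xi_j)}\le\langle\xi\rangle_{c(\xi)}\qquad\text{for all }j\in\mathcal A.$$
The right side has the same conditional mean as $\xi$. Therefore $\Phi(V')\le\Phi(V)$.

*Expectations under $\mathsf P_0$.* Fix $x_{-t}$, and now write $\xi=V(x_{-t},Y)$, $c=c(\xi)$ and
$$\Delta=\mathsf E_1(c-\xi)_+=\mathsf E_1(\xi-Mc)_+.$$
Let $\varphi$ be the logarithm or the square root. By concavity,
$$\varphi(\langle\xi\rangle_c)-\varphi(\xi)\ge\varphi'(c)(c-\xi)_+-(\varphi(\xi)-\varphi(Mc))_+.$$
Since $f_0=e^\ell f_1$ and $c\varphi'(c)\le1$,
$$\mathsf E_0[\varphi'(c)(c-\xi)_+]\ge e^{-B}\varphi'(c)\Delta-\mathsf P_1(\ell<-B).\tag{6}$$
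We claim that
$$\mathsf E_0(\varphi(\xi)-\varphi(Mc))_+\le e^B\varphi'(Mc)\Delta+R_\varphi,\tag{7}$$
where $R_\varphi=\mathsf P_0(\ell>B)$ for the square root and $R_\varphi=\mathsf E_0(\ell-B)_+$ for the logarithm.

On $\{\ell\le B\}$, use concavity and $f_0\le e^Bf_1$. On $\{\ell>B\}$, the integrand is at most one for the square root. For the logarithm, put $v=(\xi/(Mc)-1)_+$ and apply $\log y\le y-1$ to $y=(1+v)e^{B-\ell}$. On $\{\ell>B\}$ this gives
$$e^\ell\log(1+v)\le e^Bv+e^\ell(\ell-B).$$
Integration against $f_1$ proves (7).

For both choices of $\varphi$, we have $e^B\varphi'(Mc)\le e^{-B}\varphi'(c)$. By (6) and (7), clipping lowers $\mathsf E_0\varphi(V)$ by at most $\mathsf P_1(\ell<-B)+R_\varphi$. This is at most $\varrho(B)$ for the logarithm and $\varrho(B)/B$ for the square root.

Finally, clip coordinates $1,\dots,n$ in turn, and let $W$ be the arithmetic average of the result over all permutations of the coordinates. Averaging preserves the range and the bounds on ratios. It does not increase $\Phi$, by subadditivity, and it does not decrease $\mathsf E_0\varphi$, by concavity. ∎

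Call a function $F$ *regular* if it is bounded, symmetric and has differences at most $4B$. The next lemma shows that one more observation converts the variance of a regular function into information.

**Lemma A.2 (averaging).** Let $B\ge1$, let $\log W$ be regular on $\mathcal X^n$, and set
$$W^+(x)=\frac1{n+1}\sum_{t=1}^{n+1}W(x_{-t}),\qquad x\in\mathcal X^{n+1}.$$
Then $\log W^+$ is regular, $\Phi(W^+)\le\Phi(W)$, $\mathsf E_0W^+=\mathsf E_0W$, and
$$\mathsf E_0\log W^+\ge\mathsf E_0\log W+\frac{\operatorname{Var}_0(\log W)}{6B(n+1)}.$$

*Proof:* Only the last inequality needs an argument. Let $\zeta$ take values in an interval of length $L$, and put $\kappa(s)=\log Ee^{s\zeta}$. For $s\ge0$, the exponentially tilted law has density at least $e^{-sL}$, so $\kappa''(s)\ge e^{-sL}\operatorname{Var}\zeta$. Therefore
$$\log Ee^\zeta-E\zeta=\int_0^1(1-s)\kappa''(s)\,ds\ge\frac{L-1+e^{-L}}{L^2}\operatorname{Var}\zeta\ge\frac{\operatorname{Var}\zeta}{2+L}.$$

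By symmetry, any two of the numbers $F_t=\log W(x_{-t})$ differ by at most $4B$. Taking $\zeta=F_t$ with $t$ uniform, we obtain
$$\log W^+(x)-\bar F\ge\frac1{6B(n+1)}\sum_t(F_t-\bar F)^2.$$
Take expectations and apply the Efron–Stein inequality. ∎

*Proof of Theorem II.1:* By (3), $\tau\to\infty$. By (4), we may take $B=\epsilon b$ with $\epsilon\to0$ so slowly that
$$1\le B\ll b,\qquad \tau\varrho(B)\ll B.\tag{8}$$

(i) Let $d_n$ be the supremum of $\Psi$ over the regular functions on $\mathcal X^n$. By Lemma A.2, $d_n$ is nondecreasing. Since $\Psi$ is unchanged by adding constants, Lemma A.1 gives
$$\mathcal D(n)-n\varrho(B)\le d_n\le\mathcal D(n).$$
Let $g=\lceil\delta\tau\rceil$. By (2) and (8), uniformly for $\tau+g\le n\le\tau+2g$, we eventually have
$$d_n\ge(1+\delta-o(1))b\ge b,\qquad d_{n+1}\le d_n+n\varrho(B)+I_0\le2d_n.$$

The $g$ numbers $1/d_n-1/d_{n+1}$, for $\tau+g\le n<\tau+2g$, sum to at most $1/b$. For one such $n$, therefore,
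$$d_{n+1}-d_n\le\frac{d_nd_{n+1}}{gb}\le\frac{2d_n^2}{gb}.$$
Choose a regular $F$ on $\mathcal X^n$ with $\Psi(F)\ge d_n-\min\{1,d_n^2/(gb)\}$. Lemma A.2 yields
$$\operatorname{Var}_0F\le6B(n+1)\big(d_{n+1}-\Psi(F)\big)\le18\Big(2+\frac1\delta\Big)\frac Bb\,d_n^2\ll d_n^2.$$

Let $A=\{F\ge\mathsf E_0F-\delta d_n/8\}$. Chebyshev's inequality gives $\mathsf P_0(A)\to1$. Since $1_A\le\exp(F-\mathsf E_0F+\delta d_n/8)$, eventually
$$\Phi(A)\le e^{-\Psi(F)+\delta d_n/8}\le e^{1-(1-\delta/8)d_n}\le e^{-(1+\delta/2)b}.$$
Appending unused coordinates brings the length to $\lfloor(1+3\delta)\tau\rfloor$.

(ii) We may assume $k=\lfloor(1-\delta)\tau\rfloor$. Suppose that $\mathsf P_0(A)\ge2\theta$ along a subsequence, for some fixed $\theta>0$.

The function $V=1_A\vee\beta$ satisfies $\Phi(V)\le2\beta$. Let $W_k$ be obtained from it by Lemma A.1, and set $W_{n+1}=W_n^+$ for $n\ge k$. By (8), eventually $\mathsf E_0\sqrt{W_k}\ge\theta$. Hence, for all $n\ge k$,
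$$W_n\le1,\qquad \mathsf E_0W_n\ge\theta^2,\qquad \Phi(W_n)\le2\beta.$$
With $p=\theta^2/2$, it follows that $\mathsf P_0(W_n\ge p)\ge p$.

Put $y_n=\log p-\mathsf E_0\log W_n$, which is nonincreasing in $n$. If $y_n>0$, then $\operatorname{Var}_0(\log W_n)\ge py_n^2$. If also $n<\tau$, Lemma A.2 gives
$$y_n-y_{n+1}\ge\frac{p\,y_n^2}{6B\tau}.$$
Let $k'=\lfloor(1-\delta/2)\tau\rfloor$. If $y_{k'}>0$, then $1/y_{n+1}-1/y_n\ge p/(6B\tau)$ for $k\le n<k'$. So, in every case,
$$y_{k'}\le\frac{6B\tau}{p(k'-k)}=O(B)=o(b).$$
Consequently,
$$\mathcal D(k')\ge\Psi(\log W_{k'})\ge\log p-y_{k'}-\log(2\beta)\ge(1-o(1))b.$$
By (2), $\mathcal D(\tau-1)\ge\frac{\tau-1}{k'}\mathcal D(k')>b$ eventually. This contradicts the definition of $\tau$. ∎

### B. Proofs for the multistage test

*Proof of Proposition III.1:* Fix a model and put $p=\beta/16$. For each block of length $n_0$, consider the event that this block lies in $A_0$ for at least one signal. These events are independent, and each has probability at most $p$.

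If a signal is declared a noise at a stage with $L$ blocks, more than half of the first $L$ events occur. This has probability at most
$$2^Lp^{(L+1)/2}=2p(2\sqrt p)^{L-1}\le2p\,2^{-(L-1)}.$$
The sum over $L\ge1$ is at most $\beta/4$. By the Chernoff and union bounds, the last stage contributes at most $me^{-N\mathcal C}\le\beta/2$. The other type of error is treated in the same way.

Under $\mathsf P_0$, the criterion for deciding $D=0$ with $L$ blocks fails with probability at most $(2\sqrt{\epsilon_0})^L$. The test stops no later than the first time $L_sn_0$ at which this criterion holds. Since $L_{s+1}=2^{L_s}$,
$$\mathsf E_0[T]\le n_0\Big(1+\sum_{s\ge1}L_{s+1}(2\sqrt{\epsilon_0})^{L_s}\Big)\le n_0\sum_{L\ge0}(4\sqrt{\epsilon_0})^L.\qquad∎$$

*Proof of Theorem III.1:* Let $k=\lfloor(1-\delta)\tau\rfloor$, and take any sequence of valid tests. The set $A=\{T\le k,D=0\}$ satisfies $\Phi(A)\le\beta$. Also $\mathsf P_0(D=1)\le\alpha$, since some model has a noise. Theorem II.1(ii) gives $\mathsf P_0(T\le k)\to0$. As the tests and $\delta$ are arbitrary, $\tau_0\lesssim\mathcal L_0$. Likewise $\tau_1\lesssim\mathcal L_1$.

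Next, apply Theorem II.1(i) with $\delta\to0$ sufficiently slowly. We obtain screening sets with $n_i\sim\tau_i$, $\mathsf P_i(A_i)\to1$ and $\Phi_i(A_i)\le e^{-b_i}/16$. For finitely many initial problems, empty screening sets can be used instead. By Proposition III.1, the test is valid and $\mathsf E_i[\widehat T]\lesssim\tau_i$.

The uniform statement now follows from
$$(1-\pi)\mathcal L_0+\pi\mathcal L_1\le\mathcal L_\pi\le\mathsf E_\pi[\widehat T].\qquad∎$$

*Proof of Theorem III.2:* By symmetry, assume that $\ell$ is essentially unbounded above. Put $B=b^2+1$, $S=\{\ell>B\}$ and $p_i=\mathsf P_i(S)$. Then $0<p_1\le e^{-B}p_0$ and $p_0\to0$.

Let $\mathcal P$ contain two models. In one, all streams are independent noises. In the other, all streams are signals. At each time, with probability $p_1$ they all draw independently from $f_1(\cdot\mid S)$, and otherwise they all draw independently from $f_1(\cdot\mid S^c)$.

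Taking $F=B\sum_t1_S(x_t)$ gives
$$\mathcal D(n)\ge n\big[p_0B-\log(1+p_1(e^B-1))\big]\ge np_0b^2.$$
Thus $\tau\le1+1/(bp_0)$ for every $m$.

Let $k=\lfloor1/(4p_0)\rfloor$. By absolute continuity, there is $\theta>0$, depending on $k$, such that $\mathsf P_0(A)\ge1/4$ implies $\mathsf P_1(A)\ge\theta$ for $A\subseteq\mathcal X^k$. Choose $m$ with $(1-\theta)^m\le1/3$.

Suppose that a test has $\mathsf P_0(T\le k,D=0)\ge1/2$. Then $A=\{T\le k,D=0\}\cap(S^c)^k$ has $\mathsf P_0(A)\ge1/4$. With probability at least $3/4$, no signal enters $S$ by time $k$. Given this, the signals fall in $A$ independently, each with probability at least $\theta$. The familywise error probability is therefore at least $1/2$, and the test is not valid.

Hence every valid test has $\mathsf P_0(T>k)\ge1/2-\alpha$, and
$$\mathcal L_0\ge\frac{1/2-\alpha}{4p_0}\gg\tau.\qquad∎$$

### C. Proofs for the special cases

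In the first four proofs, $\delta\in(0,1)$ is arbitrary, and $A\subseteq\mathcal X^n$ is the set from Theorem II.1(i). Thus $n\sim(1+3\delta)\tau$, $\mathsf P_0(A)\to1$ and $\Phi(A)\ll\beta$.

*Proof of Proposition IV.1:* The upper bound is (3). By independence, $1-(1-\mathsf P_1(A))^u\le\beta$, so eventually $\mathsf P_1(A)\le2\beta/u$. Data processing gives
$$nI_0\ge\mathsf P_0(A)\log\frac u{2\beta}-\log2,$$
which proves the lower bound. ∎

*Proof of Proposition IV.2:* We may discard symbols of probability zero. Then $\ell$ is bounded and (4) holds. Since $\mathsf P_0(G_k(r))\ge3/4$ for every $k$, Theorem II.1(ii) shows that the minimum is at least $(1-o(1))\tau$.

For the other direction we compare sampling with and without replacement, in the spirit of [17]. Put $k=\lceil(1+\delta)n\rceil$ and fix a model. On the event that some signal lies in $G_k(r)$, let $J$ be the least such index and let $v$ be its count vector. This event, $J$ and $v$ are invariant under permutations of time. Given them, $X^J_{1:k}$ is therefore a uniform arrangement of $v$.

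It follows that the first $n$ entries equal $x$ with conditional probability
$$\mathsf P_0(x)\,\frac{\mathsf M_{k-n}(v-\mathsf N(x))}{\mathsf M_k(v)},$$
where $\mathsf M_k$ is the multinomial mass function with $k$ trials and probabilities $f_0$. For $x\in G_n(2)$, both arguments are within $O(\sqrt k)$ of their means, and $k-n$ is of order $k$. By Stirling's formula, the ratio is eventually at least a constant $c=c(f_0,r,\delta)>0$. Hence
$$\Phi(A)\ge c\,\mathsf P_0(A\cap G_n(2))\,\Phi(G_k(r)).$$
This gives $\Phi(G_k(r))\ll\beta$, so the minimum is eventually at most $k$. ∎

*Proof of Proposition IV.3:* Let $k=\lceil(1+\delta)(\log u)/J_0\rceil$, and let $G\subseteq\mathcal X^k$ consist of the sequences whose empirical law is within $\epsilon$ of $f_0$. Then $\mathsf P_0(G)\to1$.

Except with probability exponentially small in $k$, the empirical law of $U_{1:k}$ is within $\epsilon$ of $\rho$. Given such a latent sequence, the method of types bounds the probability that a particular signal lies in $G$ by $e^{-kJ(\epsilon)+O(\log k)}$. Here $J(\epsilon)$ is the least conditional divergence from $K$ among joint laws with marginals within $\epsilon$ of $\rho$ and $f_0$. By compactness, $J(\epsilon)\to J_0$ as $\epsilon\to0$.

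For small $\epsilon$, the union bound thus gives $\Phi(G)\le u^{-c}\le\beta$ eventually, for some $c>0$. By Theorem II.1(ii), $\tau\lesssim k$.

For the lower bound, suppose that $n\le(1-\delta)(\log u)/J_0$ along a subsequence. Let $Q$ attain $J_0$. Under $Q^n$, with probability tending to one,
$$X_{1:n}\in A\qquad\text{and}\qquad\sum_{t\le n}\log\frac{Q(X_t\mid U_t)}{K(X_t\mid U_t)}\le(1+\delta)nJ_0.$$
By a change of measure, $K^n(A\mid U_{1:n})\ge\frac12u^{-(1-\delta^2)}$ with probability tending to one. There are $u$ conditionally independent signals, so $\Phi(A)\to1$, a contradiction. ∎

*Proof of Proposition IV.4:* Let $k=\lceil q^2/(2I)\rceil$. The set of sequences in $\mathbb R^k$ with average at most $-\eta$ has $\mathsf P_0$-probability $1/2$, and its $\Phi$-value is at most $\beta$. By Theorem II.1(ii), $\tau\lesssim q^2/(2I)$.

For the lower bound, put $a=\sqrt{2In}$, and suppose that $s\equiv a/q\le1-\delta$ along a subsequence. Let $\mathcal A$ attain $q$, and let $\mathbf e=\mathbf 1/\sqrt n$. We can write the signals as
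$$X^j_{1:n}=\eta\mathbf 1-Z_j\mathbf e+Y^j,$$
where each $Y^j$ is standard Gaussian on $\mathbf e^\perp$ and $(Y^j)_j$ is independent of $Z$. The law $\mathsf P_0$ has the same form, with $Z_j$ replaced by an $N(a,1)$ variable.

Let $Z''$ be an independent copy of $Z$. Put $Z'=sZ+\sqrt{1-s^2}\,Z''$, and let $J$ maximize $Z'_j$ over $\mathcal A$. The Gaussian isoperimetric inequality [19] gives $P(Z'_J>q+2)\le e^{-2}\beta$ for $\beta\le1/2$. Thus the event $\{q\le Z'_J\le q+2\}$ has probability at least $\beta/2$.

Given $Z'$, the variable $Z_J$ is $N(sZ'_J,1-s^2)$, and $Y^J$ is an independent standard Gaussian vector on $\mathbf e^\perp$. On the above event, the mean of $Z_J$ is within $2$ of $a$ and its variance lies in $[\delta,1]$. On $[a-1,a+1]$, its density is therefore at least $c(\delta)>0$ times the $N(a,1)$ density.

That interval has $N(a,1)$-probability above $2/3$, and $\mathsf P_0(A)\to1$. Hence $\Phi(A)\ge c(\delta)\beta/4$ eventually, which contradicts $\Phi(A)\ll\beta$. ∎

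*Proof of Proposition IV.5:* Every signal dominates $U_{1:n}$ coordinatewise. Taking $F=-(\log2)\sum_tx_t$ gives
$$\mathcal D(n)\ge n\Big(\log\frac54-\frac{\log2}4\Big)\ge\frac n{21}.$$
By symmetry, $\tau_i\le21b_i+1$ for both $i$. The first claim follows from Corollary III.1.1.

An SPRT stops when $\sum_t(2X_t-1)$ reaches $a_1$ or $-a_0$, for some positive integers $a_0,a_1$. Let all streams be signals, and put $n=\lfloor(\log m)/2\rfloor$. Since $m(5/12)^n\ge\sqrt m$, with probability tending to one some stream has $Y^j_{1:n}=0$, and so coincides with $U_{1:n}$.

The walk $\sum_t(2U_t-1)$ never reaches $1$ with probability $1/3$. It has drift $-1/5$, so it is below $-n/10$ at time $n$ with probability tending to one. If $a_0\le n/10$, the familywise type-II error probability is therefore at least $1/3-o(1)$, uniformly in the thresholds.

For $\alpha,\beta\le1/4$ and large $m$, validity thus forces $a_0>n/10$ and, symmetrically, $a_1>n/10$. Finally, $T\ge a_0\wedge a_1$. ∎
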